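# MULTISCALE EPISODE LINKING: LEARNING FAULT-TOLERANT TASKS FROM POLYLOGARITHMICALLY MANY EPISODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online reinforcement learning (RL) on a task with $H$ distinct stages needs, in the worst case, a number of episodes linear in $H$. Recent work on robot policies suggests that comparing episodes with one another can remove this growth, but its analysis covers only a deterministic chain. We show that the effect is general and that fault tolerance suffices for it. In every finite-horizon Markov decision process with $S$ states per stage and $A$ actions, a polynomial-time learner comes within $\varepsilon H$ of the *fault-tolerant value* after $\tilde O(SA/\varepsilon^2+S^2/\varepsilon)$ episodes. The horizon enters **only through logarithms**. In particular, if a task can be solved although an adversary overrides a constant fraction of its steps, a binary terminal reward suffices to learn it in $\mathrm{poly}(S,A,\log H)$ episodes. No demonstration, reference success or pretrained policy is needed. When each step changes the optimal value by a bounded amount, the fault-tolerant value is the optimal value. Our bound then replaces the best known burn-in of $SAH/\varepsilon$ episodes by $S^2/\varepsilon$, and its leading term is optimal. The polylogarithmic dependence on $H$ extends to low-rank dynamics with function approximation. Bounding only the effect of luck, or only the size of losses, leaves a linear lower bound.

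## 1 INTRODUCTION

A long manipulation task consists of many stages, and each stage has its own decisions to learn. One episode passes through all of them, so it could in principle teach something about each. Worst-case RL theory does not deliver this. With $H$ stages and rewards in $[0,1]$, reaching a loss of $\varepsilon$ per step takes $\tilde\Theta(SAH/\varepsilon^2)$ episodes (Domingues et al., 2021; Zhang et al., 2024).

Dynamic Episode Alignment (DEAL; Anonymous, 2026) points to a better regime. It compares each episode with an earlier success and separates productive steps from wasted ones. In a chain of subgoals, this lowers the number of episodes needed for a reliable update from linear to constant. That proof uses deterministic transitions, a single route, a reference without waste and a policy that already advances half the time. *Which long tasks can be learned from a number of episodes that barely depends on their length?*

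The feature of DEAL's chain that we keep is that a mistake only causes a delay. To measure this in an arbitrary task, we let an imaginary adversary override steps, paying one unit of reward for each override. The best return that can be guaranteed against it is the fault-tolerant value. We prove that this value can always be learned from few episodes.

Ordinary optimism is not enough, as a simple example illustrates. A main lane pays $1/2$ per step and a side lane pays nothing. In the side lane, one hidden action continues and the other exits to the main lane. An optimist hopes that the next untried action leads to reward 1 forever. It therefore keeps walking down the side lane, gains about one stage per episode, and wastes order $H$ episodes. Yet every exit it has seen shows that nothing further down can raise the fault-tolerant value by much.

Our method, **LINK**, uses this evidence. If an episode went from $x$ to $y$ in $j$ steps, then the value of $x$ may exceed that of $y$ by at most $2j$. The difficulty is that an unseen transition can still cost order $H$, and there are far more unseen transitions than episodes. We show that each large loss reveals a new link of comparable length, and that there are few long links to reveal.

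Our contributions: **(i) A tabular guarantee for every MDP**, with an optimal leading term and only logarithmic dependence on the horizon (Theorem 1). It covers binary rewards and stochastic versions of DEAL's chain (Corollary 1). **(ii) An extension to function approximation** that needs no repeated states (Theorem 2). **(iii) Lower bounds** showing that neither half of our recoverability condition can be dropped (Theorem 3).

## 2 RELATED WORK

**Credit from comparing episodes.** DEAL matches steps by dynamic time warping, and GiGPO (Feng et al., 2025) compares actions taken at identical states. We take our question from DEAL but analyze a different algorithm.

**Problem-dependent regret.** Zanette & Brunskill (2019) bound the leading term of the regret by the one-step variance of the optimal value, with a lower-order term polynomial in $H$. The closest result is the bound $\tilde O(\sqrt{SAHK\,\mathrm{var}}+SAH^2)$ over $K$ episodes of Zhang et al. (2024), who show that the second term is unavoidable in general. That term makes the bound vacuous until $K\gtrsim SAH$. Zamir et al. (2026) remove the logarithms from the worst-case rate for large $K$. Our bounds are informative when $K$ is far smaller than $H$. Our proof adapts the "profile" union bound of Zhang et al. (2024).

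**Horizon-free learning.** The tabular horizon-free bounds of Zhang et al. (2022) and Zhou et al. (2026) require all stages to share one transition kernel. Here the stages share nothing, so there are more unknown parameters than steps in an episode.

**Recoverability and robustness.** Bounded loss from a single action is a standard assumption in imitation learning (Ross et al., 2011). Bartlett & Tewari (2009) and Fruit et al. (2018) restrict optimism through the global span of the value function. Our restriction is local and learned from data, and two states of one stage may differ by order $H$. Adversaries with a budget of deviations come from Mannor et al. (2012). Shi et al. (2023) show that robustness can lower sample complexity when a simulator is available. In corruption-robust RL (Lykouris et al., 2021) an adversary alters the data, whereas ours only defines the benchmark.

**Function approximation.** Theorem 2 builds on the elimination scheme of OLIVE (Jiang et al., 2017) and the coverage argument of Xie et al. (2023). Their episode bounds are polynomial in $H$.

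## 3 METHOD

### 3.1 SETUP AND OVERVIEW

A Markov decision process (MDP) has $A$ actions and disjoint finite layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_H$. Action $a$ at $x\in\mathcal X_h$ draws an *outcome* $(r,y)\in[0,1]\times\mathcal X_{h+1}$ from an unknown law $P(\cdot\mid x,a)$. The return $G$ is the sum of the rewards plus a known terminal payoff $g(x_H)\in[0,H]$. We write $V^\star$ for the optimal value and $\mathrm{Out}(x)$ for the union over actions of the supports of $P(\cdot\mid x,a)$. A transition $x\to y$ is *possible* if $y$ occurs in $\mathrm{Out}(x)$. By prepending dummy steps, we assume that $H$ is a power of two. Throughout, $C$ denotes an absolute constant and $\tilde O$ hides logarithmic factors.

**Definition 1 (Fault-tolerant value).** After seeing the outcome of a step from $x$, an adversary may replace it by any element of $\mathrm{Out}(x)$. Each such *fault* adds 1 to the agent's return. The value $V$ of this game equals $g$ on $\mathcal X_H$ and satisfies

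$$V(x)=\max_a\ \mathbb E_{(r,y)\sim P(\cdot\mid x,a)}\min\{r+V(y),\ \ell(x)+1\},\qquad \ell(x)=\min_{(r,y)\in \mathrm{Out}(x)}\big(r+V(y)\big).\tag{1}$$

The learner never meets this adversary. It interacts with the true MDP.

**Definition 2 (Recoverable MDP).** An MDP is *recoverable* if, for every $x$, the quantity $r+V^\star(y)$ varies by at most 1 over $\mathrm{Out}(x)$.

Backward induction gives $0\le V\le V^\star$ in every MDP, and $V=V^\star$ in a recoverable one. A variation of $\mu>1$ is handled by dividing rewards and payoffs by $\mu$. Equation 1 also gives

$$V(x)\le \ell(x)+1\le V(y)+2j\quad\text{if } j\ge1 \text{ possible transitions lead from } x \text{ to } y.\tag{2}$$

### 3.2 LINKING EPISODES AT EVERY SCALE

A *dyadic interval* $I=[s,t]\subseteq[0,H]$ has a length $|I|=t-s$ that is a power of two and divides $s$. It consists of the steps $s,\dots,t-1$. The lengths of all dyadic intervals sum to $H\log_2(2H)$.

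Given a value estimate $U$ and an episode, we call $I$ **steep** if

$$U(x_s)-U(x_t)>2|I|.$$

By Eq. 2, no interval is ever steep for $V$. A steep interval therefore exposes an error in $U$. We correct it by storing a *link* $x_s\to x_t$ of length $|I|$.

**Proposition 1 (Informal).** *An episode's shortfall against $U(x_0)$ is controlled by its clipped one-step errors and the total length of its steep intervals. With $S$ states per layer, each interval admits only $S^2$ links. All links together therefore have length at most $S^2H\log_2(2H)$, however many episodes are played.*

Lemma 1 in Appendix B gives the precise inequality.

### 3.3 LEARNING FROM LINKED EPISODES

Let each layer have at most $S$ states, fix the number of episodes $K$, and put $L=\log(8SAHK)$. The outcomes observed at each pair $(x,a)$ are grouped into consecutive batches of sizes $1,2,4,\dots$. The *current batch* is the last one completed before the episode starts. The links out of $x$ are its stored links, together with a link of length 1 to each successor in a current batch at $x$.

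Before each episode, LINK sets $U=g$ on $\mathcal X_H$ and computes backward

$$\begin{aligned}
c(x)&=\min\Big\{2H,\ \min_{\text{links }x\to y}\big(U(y)+2\cdot\text{length}\big)\Big\},\\
Q(x,a)&=\frac1n\sum_{i=1}^n\min\{r_i+U(y_i),\,c(x)\}+\sqrt{L/n},\\
U(x)&=\min\{c(x),\ \max_aQ(x,a)\}.
\end{aligned}\tag{3}$$

Here $(r_i,y_i)_{i\le n}$ is the current batch of $(x,a)$, and $Q(x,a)=+\infty$ for an untried pair. LINK plays greedily with respect to $Q$. It then stores a link for each steep interval of length at least $S/A$.

### 3.4 LARGE STATE SPACES

Now let the layers be arbitrarily large. The MDP has *rank $d$* if, in each layer, the next-state laws of all pairs $(x,a)$ span a space of dimension at most $d$. This space is unknown.

A *hypothesis* $f=(U,c,\pi)$ has three parts: a value $U$ with range in $[0,2H]$ and $U=g$ on $\mathcal X_H$, a ceiling $c$ with range in $[0,\infty]$, and a deterministic policy $\pi$. Write $\mathrm{clip}$ for projection onto $[-2,2]$, and define the residual

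$$\xi^f(x,r,y)=\mathrm{clip}\big(\min\{r+U(y),c(x)\}-U(x)\big).$$

The hypothesis is *valid* if $U(x)-U(y)\le2$ on all possible transitions and $\mathbb E[\xi^f\mid x,\pi(x)]=0$ for all nonterminal $x$. By Eqs. 1 and 2, $(V,\ell+1,\pi)$ is valid when $\pi$ attains the maximum in Eq. 1. In a recoverable MDP, $(V^\star,\infty,\pi^\star)$ is valid for an optimal policy $\pi^\star$.

The learner receives a class $\mathcal F$ with at most $F$ distinct restrictions to any one layer. It runs $J$ rounds, with parameters $n,\eta,\beta$ set in Appendix B.4. In round $j$:

1. Choose the surviving hypothesis $f^j=(U^j,c^j,\pi^j)$ with the largest $U^j(x_0)$.
2. Collect $n$ episodes with the policy $b^j(a\mid x)=(1-\eta)\mathbf 1\{a=\pi^j(x)\}+\eta/A$.
3. Discard $f=(U,c,\pi)$ if some observed step has $U(x_h)-U(x_{h+1})>2$.
4. Also discard $f$ if, for some $h$, the round's average of $\mathbf 1\{a_h=\pi(x_h)\}\,\xi^f(x_h,r_h,x_{h+1})/b^j(a_h\mid x_h)$ exceeds $\beta$ in absolute value.

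## 4 RESULTS

Table 1 compares our bounds with earlier ones. All proofs are in Appendix B.

Table 1: Episodes needed for loss $\varepsilon H$ in a recoverable MDP, omitting logarithmic factors other than class size.

| Setting | Result | Episodes |
|---|---|---|
| Tabular | Worst-case bound (Zhang et al., 2024) | $SAH/\varepsilon^2$ |
| Tabular | Variance-dependent bound (Zhang et al., 2024) | $SA/\varepsilon^2+SAH/\varepsilon$ |
| Tabular | **Theorem 1** | $SA/\varepsilon^2+S^2/\varepsilon$ |
| Tabular | Lower bound (Theorem 3) | $SA/\varepsilon^2$ |
| Rank $d$ | OLIVE (Jiang et al., 2017) | $d^2AH^3\log\lvert\mathcal F\rvert/\varepsilon^2$ |
| Rank $d$ | **Theorem 2** | $d^3A\log F/\varepsilon^4$ |

### 4.1 FEW EPISODES SUFFICE IN EVERY TABULAR MDP

**Theorem 1 (Learning the fault-tolerant value).** *In every MDP with at most $S$ states per layer, the returns $G_1,\dots,G_K$ of LINK satisfy*

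$$V(x_0)-\frac1K\sum_{k=1}^K\mathbb E\,G_k\ \le\ CH\left(L\sqrt{\frac{SA}K}+\frac{L^2S^2}K\right).$$

**Corollary 1.** *Let $\varepsilon\in(0,1)$. Each guarantee below is in expectation and on average over the episodes played.*

- *(a) **Recoverable MDPs.** With $\tilde O(SA/\varepsilon^2+S^2/\varepsilon)$ episodes, the return is at least $V^\star(x_0)-\varepsilon H$.*
- *(b) **Binary rewards.** Suppose the only reward is terminal success or failure. Let $p_m$ be the largest success probability that can be guaranteed against adversaries making at most $m=\alpha H$ faults, where $1\le m\le H$. With $\tilde O\big(SA/(\alpha\varepsilon)^2+S^2/(\alpha\varepsilon)\big)$ episodes, the success probability is at least $p_m-\varepsilon$.*
- *(c) **Stochastic progress chains.** Consider a task that starts at level 1 and ends at level $N+1$. Levels are observed and have at most $W$ states each. Every step takes unit time and either keeps the level or raises it by one. Suppose that the optimal expected remaining time $T^\star$ changes by at most $\mu$ on every possible transition. Suppose also that a given stationary base policy leaves the current level within $\mu$ expected steps from every state. With $\tilde O(\mu^4W^5A/\varepsilon^2)$ episodes, the completion time is at most $(1+\varepsilon)T^\star(x_0)$.*

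As an example of (b), suppose success requires $D$ consecutive correct actions, the correct action depends on the state and layer, and an error restarts the count. For $H\ge4D$, this task tolerates order $H/D$ faults. Random play succeeds with probability at most $HA^{-D}$, while $\tilde O(D^3A)$ episodes suffice for LINK at constant accuracy.

Part (c) includes DEAL's chain with advance probabilities at least $1/2$, where $W$ and $\mu$ are of the order of the longest detour. It also allows random transitions and several routes.

### 4.2 STATES NEED NOT REPEAT

**Theorem 2 (Low-rank MDPs).** *Let the MDP have rank $d$, and let $\mathcal F$ contain a valid hypothesis with value $U^\circ$. For $\varepsilon,\delta\in(0,1)$, the learner of Section 3.4 uses*

$$O\!\left(\frac{d^3A}{\varepsilon^4}\,\log^2\frac{2dH}\varepsilon\,\log\frac{2FdH}{\varepsilon\delta}\right)$$

*episodes. With probability at least $1-\delta$, the policies it plays have average expected return at least $U^\circ(x_0)-\varepsilon H$.*

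No Bellman completeness is assumed. The class may contain $F^H$ hypotheses, yet only $\log F$ appears in the bound.

### 4.3 WHY MISTAKES AND LUCK MUST BOTH BE BOUNDED

Recoverability limits what a step can lose through a bad action and what it can gain through luck. Neither limit suffices alone. Here *regret* means $\sum_k\big(V^\star(x_0)-\mathbb E\,G_k\big)$.

**Theorem 3 (Lower bounds).** *For every learner, each of the following holds for some MDP.*

- *(a) For $A,H\ge2$ and $K\ge SA$, the MDP is recoverable and the regret is at least $(H-1)\sqrt{SAK}/32$.*
- *(b) For $H\ge16$ and $K\le H/10$, the MDP is deterministic with $S=A=2$, and the regret is at least $KH/6$.*
- *(c) For $H\ge16$ and $K\le H/10$, the MDP has $S=A=2$, no possible transition lowers $V^\star$ by more than 1, and the regret is at least $KH/6$.*

Thus Corollary 1(a) is optimal up to logarithms for small $\varepsilon\le A/S$. By (c), the one-sided recoverability used in imitation learning still leaves a linear number of episodes.

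## 5 CONCLUSION

A long task of bounded width that tolerates faults at a constant rate can be learned from polylogarithmically many episodes. This holds with stochastic transitions, binary rewards and function approximation. The reason is that every episode constrains value differences at all time scales, and a large loss can only come from a constraint not seen before. The saving that DEAL identified in a chain therefore extends, up to logarithms, to fault-tolerant tasks in general.

## A LIMITATIONS

Our episode counts are polylogarithmic in $H$ rather than constant. We do not know whether the logarithms or the $S^2$ term are necessary. The tolerance scale, $\mu$ or $m$, is an input to the algorithm. The layer or level must be observed, and tasks with unrestricted cycles are not covered. The learner of Theorem 2 is not computationally efficient, and we do not claim that its exponents are optimal. Finally, if one unavoidable step can ruin a task, then $V$ is small and the guarantee says little. Theorem 3(b) shows that some such restriction is needed.

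## B WHY LINKING EPISODES HELPS: PROOFS

We first prove a deterministic inequality for a single episode. Both upper bounds follow from it, and the lower bounds come last.

### B.1 LARGE LOSSES REVEAL LONG LINKS

**Lemma 1.** *Let $U$ take values in $[0,2H]$ with $U=g$ on $\mathcal X_H$. For any episode, put $\Delta_h=r_h+U(x_{h+1})-U(x_h)$, and let $\sigma$ be the total length of its steep dyadic intervals. Then*

$$G\ \ge\ U(x_0)+\sum_{h=0}^{H-1}\mathrm{clip}(\Delta_h)-8\sigma.$$

*Proof.* We use a dyadic stopping argument of Calderón–Zygmund type. The interval $[0,H]$ is not steep, so every steep interval has a parent of twice its length. Let $\mathcal P$ consist of the maximal intervals among these parents. They have no steps in common, and $\sum_{I\in\mathcal P}|I|\le2\sigma$.

No $I=[s,t]\in\mathcal P$ is steep, since otherwise its own parent would contradict maximality. Rewards are nonnegative, so

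$$\sum_{h=s}^{t-1}\Delta_h\ \ge\ U(x_t)-U(x_s)\ \ge\ -2|I|\ \ge\ \sum_{h=s}^{t-1}\mathrm{clip}(\Delta_h)-4|I|.$$

A step outside all members of $\mathcal P$ is not steep. It has $\Delta_h\ge-2$, and hence $\Delta_h\ge\mathrm{clip}(\Delta_h)$. Add these inequalities and use $\sum_h\Delta_h=G-U(x_0)$. □

### B.2 THE TABULAR BOUND

Draw in advance, independently for every pair $(x,a)$, all batches of size at most $K$. Each visit reveals the next unused outcome of its pair. The number of batches is $B\le SAH(1+\lfloor\log_2K\rfloor)$, which is at most $\min\{2SAHL,\,e^L\}$. Write $U^k$ for the estimate in episode $k$. It takes values in $[0,2H]$.

**Lemma 2 (Optimism).** *With probability at least $1-e^{-L}$, we have $U^k\ge V$ for all $k$.*

*Proof.* At a state $x$, the variable $Y=\min\{r+V(y),\ell(x)+1\}$ lies in an interval of length 1. By Hoeffding's inequality, except with probability $Be^{-2L}\le e^{-L}$, every batch of size $n$ has mean of $Y$ at least $\mathbb EY-\sqrt{L/n}$.

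On this event, assume $U\ge V$ on all later layers. Every link comes from possible transitions, so Eq. 2 gives $\min\{2H,\ell(x)+1\}\le c(x)$. Since $r+V(y)\le2H$, it follows that $Y\le\min\{r+U(y),c(x)\}$. Hence $Q(x,a)\ge\mathbb E[Y\mid x,a]$ for every $a$, and $c(x)\ge V(x)$. Therefore $U(x)\ge V(x)$. □

For a batch $b=(r_i,y_i)_{i\le n_b}$ of $(x,a)$ and a function $U$ on the next layer, define two errors:

- $\kappa_b(U)$ is the largest difference between the empirical and true distribution functions of $r+U(y)$.
- $q_b(U)$ is the probability that a fresh outcome has $U(y)<\min_iU(y_i)$.

**Lemma 3 (One step).** *Suppose LINK takes action $a$ at $x\in\mathcal X_h$, with current batch $b$ and estimate $U$. Conditionally on the past,*

$$\mathbb E\,\mathrm{clip}(\Delta_h)\ge-\sqrt{L/n_b}-4\kappa_b(U),\qquad \Pr(\text{step } h\text{ is steep})\le q_b(U).$$

*Proof.* The links of length 1 give $U(y_i)\ge c(x)-2$ for all $i$. By Eq. 3, $Q(x,a)\ge c(x)-2$, and so $c(x)-2\le U(x)\le c(x)$. Consequently

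$$\min\{r_i+U(y_i),c(x)\}-U(x)\le\mathrm{clip}\big(r_i+U(y_i)-U(x)\big).$$

Because $a$ is greedy, $U(x)\le Q(x,a)$. The batch mean of the right side is therefore at least $-\sqrt{L/n_b}$. The map $z\mapsto\mathrm{clip}(z-U(x))$ has total variation 4, so its empirical and true means differ by at most $4\kappa_b(U)$.

Finally, a steep step has $U(y)<U(x)-2\le c(x)-2\le\min_iU(y_i)$. □

The estimates $U^k$ depend on the batches in a complicated way. The next lemma handles this dependence by adapting the profile argument of Zhang et al. (2024). It is the reason LINK stores only links of length at least $S/A$.

**Lemma 4 (All batches at once).** *With $\Lambda=8SAHL^2$,*

$$\mathbb E\sum_b n_b\max_{k\le K}\Big(\tfrac12\kappa_b(U^k)^2+\tfrac14q_b(U^k)\Big)\le\Lambda.$$

*Proof.* First fix $U$, independent of $b$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(n_b\kappa_b^2>t)\le2e^{-2t}$. Hence $\mathbb Ee^{n_b\kappa_b^2}\le3$.

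Put $\varphi(t)=\Pr(U(y)<t)$. Then $q_b=\min_i\varphi(U(y_i))$, and $\Pr(\varphi(U(y))>s)\le1-s$ for $s\in[0,1]$. Hence $\Pr(n_bq_b>t)\le e^{-t}$ and $\mathbb Ee^{n_bq_b/2}\le2$. By Cauchy–Schwarz, $Z_b(U)=n_b(\kappa_b^2/2+q_b/4)$ satisfies

$$\mathbb E\,e^{Z_b(U)}\le\sqrt6<e.\tag{4}$$

The number of links that could ever be stored is at most $\sum_{j\ge0:\,2^j\ge S/A}S^2H/2^j\le2SAH$. A *schedule* $\omega$ assigns to each batch and each such link a time in $\{1,\dots,K,\infty\}$ at which it becomes available. Let $U^{k,\omega}$ be computed by Eq. 3 from the links available at time $k$ and the largest available batch of each pair. The actual run has a random schedule $\omega$ for which $U^k=U^{k,\omega}$ for all $k$.

Fix a deterministic schedule $\omega$ and an index $k(b)\le K$ for each batch. On layer $h+1$, every $U^{k,\omega}$ depends only on batches from layers $h+1$ and later. Conditionally on those batches, the terms $Z_b(U^{k(b),\omega})$ of layer $h$ are independent and satisfy Eq. 4, while the terms of later layers are fixed. Integrating out layers $0,1,\dots,H-1$ in this order gives

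$$\mathbb E\exp\sum_bZ_b(U^{k(b),\omega})\le e^B.$$

There are at most $(K+1)^{2B+2SAH}$ choices of $\omega$ and $k(\cdot)$. By Jensen's inequality, the expected maximum of the sum over these choices is at most $B+(2B+2SAH)L\le\Lambda$. □

*Proof of Theorem 1.* We may assume $K\ge SA$, since otherwise the bound follows from $V\le2H$.

**Clipped errors.** A pair is visited at most once per episode. So at most $SAH$ steps use an untried pair, and batch $b$ is current during at most $2n_b$ visits to its pair. Summing over all steps that have a current batch and applying Lemma 4,

$$\sum L/n_b\le2BL\le\Lambda,\qquad\mathbb E\sum\kappa_b^2\le4\Lambda,\qquad\mathbb E\sum q_b\le8\Lambda.$$

There are $KH$ steps in all. Lemma 3 and Cauchy–Schwarz give

$$-\mathbb E\sum_{k,h}\mathrm{clip}(\Delta_{k,h})\le2SAH+9\sqrt{KH\Lambda}.\tag{5}$$

**Long steep intervals.** Suppose an interval $I$ with $|I|\ge S/A$ is steep with endpoint states $(x,y)$. Its link is stored, and every later estimate satisfies $U(x)\le U(y)+2|I|$. So $I$ is steep in at most $S^2$ episodes. Over the whole run, such intervals have total length at most $S^2H\log_2(2H)$.

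**Short steep intervals.** Every steep interval contains a steep step. The dyadic intervals shorter than $S/A$ that contain a given step have total length at most $2S/A$. By Lemma 3, the expected number of steep steps is at most $SAH+8\Lambda$. Combining both cases,

$$\mathbb E\sum_k\sigma_k\le S^2H\log_2(2H)+\frac{2S}A(SAH+8\Lambda)\le CS^2HL^2.\tag{6}$$

**Conclusion.** Lemma 1 and Eqs. 5 and 6 bound $\mathbb E\sum_k(U^k(x_0)-G_k)$ by $CH(L\sqrt{SAK}+L^2S^2)$. By Lemma 2, replacing $U^k(x_0)$ by $V(x_0)$ adds at most $2HKe^{-L}\le1$. Divide by $K$. □

### B.3 BINARY REWARDS AND PROGRESS CHAINS

*Proof of Corollary 1.* (a) This is Theorem 1 with $V=V^\star$.

(b) Use zero step rewards and $g=m\cdot\mathbf 1\{\text{success}\}$. By Eq. 1, some adversary holds the expected value of $g$ plus the number of faults to at most $V(x_0)$, against every agent. Stop this adversary after $m$ faults. The best agent succeeds against the stopped adversary with probability at least $p_m$.

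The stopped and unstopped plays agree until fault $m+1$. So, with probability at least $p_m$, the unstopped play either succeeds or contains more than $m$ faults. Hence $V(x_0)\ge mp_m$. Apply Theorem 1 and divide by $m$.

(c) Any exit from a level that is reachable from $x$ is reachable in at most $W$ transitions. Its value of $T^\star$ is thus within $\mu W$ of $T^\star(x)$, so the optimal policy leaves a level within $\mu W$ expected steps. By repeated use of Markov's inequality, the optimal policy and the base policy each stay longer than $D=j\lceil2\mu W\rceil$ steps with probability at most $2^{-j}$. Choose $j=O(\log(2N\mu W/\varepsilon))$ so that $2^{-j}ND\le\varepsilon/8$.

Give each level $D+1$ layers. The learner acts in the first $D$ and idles once the level is left. In the last layer, the base policy finishes the level if necessary. The cost of a layer is the time it takes, truncated at $D$. This MDP has $S\le2W$ and $H=N(D+1)$.

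Truncation hides at most $2^{-j}\mu N\le\varepsilon/8$ expected time. When the optimal policy is followed, each handover to the base policy has probability at most $2^{-j}$ and raises accumulated cost plus $T^\star$ by at most $D+\mu W\le2D$. Hence the optimal remaining cost $\tilde T$ is within $\varepsilon/4$ of $T^\star$ at the first layer of each level. It is then within $2D+\mu W+1\le3D$ of $T^\star$ everywhere.

For any outcome at $x$, its cost plus $\tilde T(y)$ is therefore within $5D$ of $T^\star(x)$. The rewards $1-\text{cost}/(10D)$ thus make the MDP recoverable. Apply (a) with accuracy $\varepsilon/(20D(D+1))$. The excess time is at most $\varepsilon N/2+\varepsilon/4+\varepsilon/8\le\varepsilon N\le\varepsilon T^\star(x_0)$. □

### B.4 THE LOW-RANK BOUND

*Proof of Theorem 2.* Let $\lambda_0=\log(2dH/\varepsilon)$. For a large absolute constant $C_0$, set

$$\eta=\frac\varepsilon8,\quad\beta=\frac{\varepsilon}{C_0\sqrt{d\lambda_0}},\quad J=\Big\lceil\frac{C_0d^2\lambda_0}\varepsilon\Big\rceil,\quad L'=\log\frac{8JHF^2}\delta,\quad n=\Big\lceil\frac{11AL'}{\eta\beta^2}\Big\rceil.$$

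Then $Jn$ has the stated order.

**A basis for each layer.** Among the next-state laws on $\mathcal X_h$, choose a basis $p_{h,1},p_{h,2},\dots$ of their span with maximal volume. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, every next-state law has coefficients in $[-1,1]$ in this basis, and so does every mixture of them. Each such mixture is bounded pointwise by $\bar p_h=\sum_lp_{h,l}$, which has total mass at most $d$. For $h=0$, use the point mass at $x_0$.

**Two concentration events.** Let $e^j_h(f)$ be the mean of $\xi^f$ when $x_h$ is reached by $b^j$ and the action is $\pi(x_h)$. Step 4 of the learner averages unbiased estimates of $e^j_h(f)$. They are bounded by $2A/\eta$ and have variance at most $4A/\eta$. By Bernstein's inequality, their average errs by more than $\beta$ with probability at most $2e^{-n\eta\beta^2/(11A)}\le2e^{-L'}$. The estimate depends on $f$ through two layers only, so there are at most $JHF^2$ events to control.

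For a dyadic interval $I=[s,t]$, let $\nu_j$ be the law of $(x_s,x_t)$ under $b^j$. Let $E_f$ be the set of pairs for which $I$ is steep under $f$. The process

$$\mathbf 1\{\text{no pair in }E_f\text{ is observed in rounds }1,\dots,j\}\cdot\exp\Big(n\sum_{i\le j}\nu_i(E_f)\Big)$$

is a nonnegative supermartingale, because $(1-p)^ne^{np}\le1$. By Ville's inequality, it ever exceeds $e^{L'}$ with probability at most $e^{-L'}$. There are at most $2HF^2$ choices of $I$ and $E_f$.

With probability at least $1-\delta$, none of these failures occurs, and we assume so below. Valid hypotheses then survive, so $U^j(x_0)\ge U^\circ(x_0)$. Since $f^j$ survived all earlier rounds, no earlier step, and hence no earlier interval, is steep for it. Therefore

$$|e^i_h(f^j)|\le2\beta\quad(i<j),\qquad\sum_{i<j}\nu_i(E_{f^j})\le L'/n.\tag{7}$$

**Clipped errors.** Fix $h$. In the chosen basis, $e^i_h(f^j)=\langle v_i,w_j\rangle$ with $v_i\in[-1,1]^d$ and $w_j\in[-2,2]^d$. Put

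$$M_j=\beta^2\mathrm{Id}+\sum_{i<j}v_iv_i^\top,\qquad z_j=v_j^\top M_j^{-1}v_j,\qquad\lambda=\log(1+J/\beta^2).$$

Equation 7 gives $w_j^\top M_jw_j\le4\beta^2(d+J)\le8J\beta^2$, so $|e_h^j(f^j)|\le\min\{2,\beta\sqrt{8Jz_j}\}$. We also have $\det M_{j+1}=(1+z_j)\det M_j$ and $\det M_{J+1}\le(\beta^2+J)^d$. Since $\min\{1,z\}\le2\log(1+z)$, it follows that $\sum_j\min\{1,z_j\}\le2d\lambda$. Separating the rounds with $z_j>1$ and applying Cauchy–Schwarz to the others,

$$\sum_j|e^j_h(f^j)|\le4d\lambda+4\beta J\sqrt{d\lambda}.\tag{8}$$

**Steep intervals.** Fix $I=[s,t]$. The law of $x_t$ given $x_s$ is a mixture of next-state laws. So every $\nu_j$ is bounded pointwise by $\bar\nu=\bar p_s\otimes\bar p_t$, which has mass at most $d^2$.

Put $N_j=\sum_{i<j}\nu_i$ and consider one pair $z$. The rounds with $N_j(z)<\bar\nu(z)$ contribute at most $2\bar\nu(z)$ to $\sum_j\nu_j(z)$. In every other round, $\nu_j(z)\le N_j(z)$. With Eq. 7, this gives

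$$\sum_j\nu_j(E_{f^j})\le2d^2+\sum_jN_j(E_{f^j})\le2d^2+JL'/n.\tag{9}$$

**Conclusion.** In round $j$ we have $\mathrm{clip}(\Delta_h)\ge\xi^{f^j}$, whose mean under $b^j$ is at least $-|e^j_h(f^j)|-2\eta$. Take expectations in Lemma 1 under each $b^j$, average over $j$, and use Eqs. 8 and 9. The average expected return falls short of $U^\circ(x_0)$ by at most

$$H\left[2\eta+\frac{4d\lambda}J+4\beta\sqrt{d\lambda}+8\log_2(2H)\Big(\frac{2d^2}J+\frac{L'}n\Big)\right].$$

Since $\lambda=O(\lambda_0+\log C_0)$, the bracket is at most $\varepsilon$ when $C_0$ is large enough. □

### B.5 THE LOWER BOUNDS

*Proof of Theorem 3.* In each part we draw the MDP at random and bound the average regret.

(a) Let layers $1,\dots,H$ have $S$ states each, let the next state be uniform regardless of the action, and let $g=0$. Rewards are Bernoulli$(1/2)$, except for one uniformly chosen good action per state, whose mean is $1/2+\gamma$ with $\gamma=\frac18\sqrt{SA/K}$. Then $V^\star$ is constant on each layer, so the MDP is recoverable.

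Fix a state $x$ in layers $1,\dots,H-1$ and the good actions at all other states. Compare with the MDP in which $x$ has no good action. The state $x$ is visited $K/S$ times in expectation, and $\mathrm{kl}(1/2,1/2+\gamma)\le4\gamma^2$. Averaged over the good action at $x$, the Kullback–Leibler divergence between the two laws of the history is therefore at most $4\gamma^2K/(SA)=1/16$.

A visit to $x$ is independent of the preceding history. By Pinsker's inequality, the learner picks the good action on a given visit with probability at most $1/A+\sqrt{1/32}\le3/4$. The regret is thus at least $K(H-1)\gamma/4$.

(b) Use the standard combination lock. Each layer has a live state and a dead state, and $x_0$ is live. One uniformly chosen action per layer keeps the agent alive, and death is permanent. Step rewards are zero, and the terminal payoff is $H$ if the agent is alive and zero otherwise.

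The first attempt at each live state is a fair guess, and an episode contains at most one wrong first guess. Any success within $K$ episodes therefore requires fewer than $K\le H/4$ wrong guesses out of $H$. By Hoeffding's inequality, this has probability at most $e^{-H/8}\le e^{-2}$. The regret is at least $(1-e^{-2})KH$.

(c) Each layer has a waiting state and an absorbing winning state, and $x_0$ is waiting. One uniformly chosen action per layer wins with probability $p=1/H$, and the other never wins. Step rewards are zero, and the terminal payoff is $H$ after a win and zero otherwise. At the waiting state of layer $h$, $V^\star=H(1-(1-p)^{H-h})$. This drops by at most $Hp=1$ per step.

The posterior over the good actions factorizes across layers. At most $K\le H/10$ layers have ever produced a win. In any other layer, each action is good with posterior probability at most $1/(1+(1-p)^K)\le1/1.9<0.53$. Put $z=(1-p)^H\in[1/4,1/e]$. Using $1-0.53p\ge(1-p)^{0.53}$, each episode fails with probability at least

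$$(1-p)^{H/10}(1-0.53p)^{9H/10}\ge z^{0.58}.$$

The optimal policy fails with probability $z$. The function $z^{0.58}-z$ is concave and exceeds $1/6$ at both ends of $[1/4,1/e]$. Each episode therefore has regret at least $H/6$. □
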